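\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mdframed,hyperref}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathrm{NN}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\alph*),itemsep=1pt,topsep=2pt}

\title{Sorted versus Shuffled Pruning for DiskANN:\\ Worst-Case Mean Recall in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrawal and Shiragur~\cite{AS} showed that pruning a DiskANN graph in sorted order improves the approximation guarantee of adaptive beam search (ABS), and they measured higher recall with sorted than with shuffled pruning. They also proposed choosing a list size per query so as to minimize mean cost at a target mean recall. We study the worst case of this objective for DiskANN's slow preprocessing, with fixed $\alpha>1$ and fixed Euclidean dimension, when the query is a uniformly random held-out data point. For $K$ neighbors, we construct $n=\Theta(K\log^2\Delta)$ points in $\Rbb^3$, of spread at most $\Delta$, whose sorted graph requires $\Omega(n)$ distance computations on average for $90\%$ recall. This holds for every stopping rule, even one that knows the true neighbors, and ABS matches the bound. Shuffled pruning is not subject to this limit. On every dataset, beam search with list size $L$ on the shuffled graph has mean recall $1-O(K/L)$, regardless of the size and the spread. This is tight, whereas the sorted graph can need a list larger by a factor of $\log\Delta$. Even the smallest list, $L=K$, has mean recall $1-O(\log\log\Delta/\log K)$ on the shuffled graph, while on the sorted graph its recall can stay bounded away from $1$ at spread $O(K^2)$.
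\end{abstract}

\section{Introduction}\label{sec:intro}

A graph index for nearest neighbor search answers a query by repeatedly expanding the closest node that it has discovered but not yet expanded. DiskANN~\cite{diskann} selects the edges of a node by scanning a list of candidates and dropping each one that is $\alpha$ times closer to an already selected neighbor than to the node. Indyk and Xu~\cite{IX} proved an approximation guarantee for \emph{slow preprocessing}, in which every point is a candidate. Gollapudi et al.~\cite{GKSW} improved the Euclidean guarantee by using the fact that the candidates are sorted by distance. Agrawal and Shiragur~\cite{AS} extended both results from classical beam search (CBS) to the adaptive beam search (ABS) of Al-Jazzazi et al.~\cite{ABS}.

These theorems bound ratios of distances, but indices are tuned and compared by their mean recall. Agrawal and Shiragur address recall in two ways. Their \emph{beam predictor} runs a pilot search with list size $K$ and then picks a list size for the query, imitating the cheapest allocation that meets a target mean recall. They also compare the \emph{sorted} graph with a \emph{shuffled} graph, whose candidates are scanned in random order. On their benchmarks, which use DiskANN's practical construction, the sorted graph has the higher recall, in line with its better ratio. Their work leaves two questions.

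\begin{mdframed}
\textbf{Q1.} In the worst case, how far can a better predictor, or even the optimal allocation, reduce the cost of a given mean recall on the sorted graph?
\end{mdframed}
\begin{mdframed}
\textbf{Q2.} Does the advantage of sorted pruning carry over from the worst-case approximation ratio to the worst-case mean recall?
\end{mdframed}

\paragraph{Our results.}
We consider an arbitrary set $X\subset\Rbb^d$ of $n+1$ points with distinct pairwise distances. A uniformly random point is held out as the query, and slow preprocessing is applied to the others. The \emph{miss rate} is one minus the mean recall@$K$. The \emph{spread} is the ratio of the largest to the smallest distance in $X$. Throughout, $d$ and $\alpha>1$ are fixed, and hidden constants depend only on them.

CBS, ABS and beam predictor follow the same traversal and differ in when they stop. Our first result covers every stopping rule, including rules that know the answer.

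\begin{theorem}\label{thm:sorted}
There is a constant $c=c(\alpha)$ such that the following hold on the sorted graph for every $K\ge1$.
\begin{enumerate}
\item If $\Delta\ge cK^2$, there is a set $X\subset\Rbb^3$ of spread at most $\Delta$, with $n=\Theta(K\log^2\Delta)$, on which every stopping rule with mean recall at least $90\%$, from any start node, makes $\Omega(K\log\Delta)$ expansions and $\Omega(n)$ distance computations on average. If the rule assigns list sizes, their mean is $\Omega(K\log\Delta)$.
\item If $L\ge K$ and $\Delta\ge cL^2$, there is a set $X\subset\Rbb^2$ of spread at most $\Delta$ on which CBS with list size $L$, from any start node, has miss rate $\Omega(\min\{1,K\log\Delta/L\})$.
\end{enumerate}
\end{theorem}

All of these bounds are tight, and ABS attains the costs in (a) with perfect recall (Proposition~\ref{prop:any}). On the sorted graph, therefore, no predictor improves the worst-case mean cost of ABS by more than a constant factor. Changing the pruning order does improve it.

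\begin{theorem}\label{thm:shuffled}
For every $X\subset\Rbb^d$, every start node, every $K\ge1$ and every $0<\delta\le1/2$, the following hold on the shuffled graph.
\begin{enumerate}
\item CBS with list size $L\ge K$ has miss rate $O(K/L)$.
\item Some allocation of list sizes with mean $O(K\log^2(1/\delta))$ has miss rate at most $\delta$.
\item Stopping after a fixed number $O(\log n+K/\delta)$ of expansions has miss rate at most $\delta$.
\end{enumerate}
For all $L\ge K$, the bound in (a) is attained up to a constant factor by some planar set and start node.
\end{theorem}

None of these bounds depends on the spread. For $K=1$, on the dataset of Theorem~\ref{thm:sorted}(a), the shuffled graph reaches $90\%$ recall with $O(\sqrt n\log n)$ distance computations, against $\Omega(n)$ for the sorted graph. Table~\ref{tab:summary} compares the two orders.

\begin{table}[t]
\centering\small
\caption{Worst-case cost of mean recall $1-\delta$ over datasets of spread at most $\Delta$. The lower bounds assume $d\ge3$, $\delta$ below a small constant, and $\Delta\ge c(K/\delta)^3$ for a large constant $c$.}
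\label{tab:summary}
\begin{tabular}{lll}
\toprule
 & Sorted & Shuffled\\
\midrule
List size of CBS & $\Theta(K\log\Delta/\delta)$ & $O(K/\delta)$\\
Mean list size, best allocation & $\Theta(K\log\Delta)$ & $O(K\log^2(1/\delta))$\\
Expansions, best stopping rule & $\Theta(K\log\Delta)$ & $O(\log n+K/\delta)$\\
Distance computations, best stopping rule & $\Theta(K\log^2\Delta)$ & $O((\log n+K/\delta)\log\Delta)$\\
\bottomrule
\end{tabular}
\end{table}

A bound of the form $O(K/L)$ says nothing about the pilot search, which has $L=K$. Our third result shows that, for large $K$, the pilot alone finds almost all neighbors on the shuffled graph.

\begin{theorem}\label{thm:pilot}
Let $K\ge2$ and $\Delta\ge4$. For every $X\subset\Rbb^d$ of spread at most $\Delta$ and every start node, CBS with list size $K$ on the shuffled graph has miss rate $O(\log\log\Delta/\log K)$.
\end{theorem}

For spread polynomial in $n$, this tends to zero whenever $K=(\log n)^{\omega(1)}$. By Theorem~\ref{thm:sorted}(b), the same search on the sorted graph can have miss rate $\Omega(1)$ at spread $O(K^2)$.

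Why does shuffling help? Nodes that lie close together sort a distant cluster in the same way, so they may all link to the same point of it. If that point looks slightly worse than they do, expanding more of them reveals nothing about the cluster. With independent shuffles, every expansion is a new attempt to enter it. A dataset can make these attempts unlikely to succeed, but we show that it can do so only for a few of its own points.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{A limit for every stopping rule.} We find the worst-case cost of $90\%$ mean recall on the sorted graph, up to constant factors, for $d\ge3$ (Section~\ref{sec:sorted}).
\item \textbf{Recall without the spread.} We prove a tight recall guarantee for the shuffled graph that is independent of $n$ and $\Delta$ (Section~\ref{sec:shuffled}).
\item \textbf{Recall with the smallest list.} We show that the pilot search on the shuffled graph has recall tending to $1$ when $\log K$ is large compared with $\log\log\Delta$ (Section~\ref{sec:pilot}).
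\end{itemize}

\section{Related work}\label{sec:related}

\paragraph{Guarantees for graph search.}
The analyses in~\cite{IX,GKSW,ABS,AS} hold for every query, and they imply a recall guarantee only when their ratio is $1$. Indyk and Xu~\cite[Theorem~3.5]{IX} show that greedy search on the sorted graph can need $\Omega(\log\Delta)$ steps, so that $\log\Delta$ cannot be replaced by $\log n$. Lemma~\ref{lem:descent} makes this replacement for the shuffled graph. Examples in which a cluster fills the list and hides the route to the nearest neighbor of one query appear in~\cite{IX,ABS,HRR}. Our lower bounds use this idea, and nest it so that a constant fraction of the dataset is affected. Har-Peled et al.~\cite{HRR} and Giliberti et al.~\cite{GHSV} remove the spread from the space and the query time of approximate search, using other graphs and search procedures. Daliri et al.~\cite{DDD} prove a linear lower bound for every graph and stopping rule, for worst-case queries in dimension $n$.

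\paragraph{Random edges and random queries.}
Arya and Mount~\cite{AM} scan points in random order to build a graph whose search time does not depend on the spread, and the halving argument of Lemma~\ref{lem:descent} follows theirs. Links whose probability is inversely proportional to a rank, as in~\eqref{eq:link1}, were studied for routing by Liben-Nowell et al.~\cite{LN}. Clarkson~\cite{Cl} analyzes queries that are exchangeable with the data, with bounds that depend on $\log\Delta$, and the scale-by-scale count in Proposition~\ref{prop:any} is of the same kind. Lemma~\ref{lem:cone} is a variant of Stone's cone argument~\cite{St}. Maghrebi et al.~\cite{MED} study cost at fixed recall under a local uniformity assumption, which we do not make.

\paragraph{Per-query search effort.}
Learned termination rules include LAET~\cite{LAET}, DARTH~\cite{DARTH} and beam predictor~\cite{AS}. On the sorted graph, Theorem~\ref{thm:sorted}(a) applies to all of them, and to the cost-optimal allocation on which beam predictor is trained.

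\section{Preliminaries}\label{sec:prelim}

We write $D$ for Euclidean distance and $B(c,\sigma)$ for the closed ball, and $\log$ is to base $2$. A ball of radius $R$ contains at most $(1+2R/\rho)^d$ points at mutual distance at least $\rho$, and can be covered by that many balls of radius $\rho$. In particular $\log n=O(\log\Delta)$, where $\Delta\ge4$ always denotes a bound on the spread.

\textbf{Queries.} The query $q$ is uniform in $X$, and the index is built on $P=X\setminus\{q\}$, with $n=|P|\ge K$. Let $\NN(q)$ be the $K$ points of $P$ closest to $q$, and let $r=r(q)$ be the distance to the farthest of them. Means are taken over $q$ and the shuffles. Conditioning on $X$ shows that Theorem~\ref{thm:shuffled}(a)--(c) also hold when the data and the query are independent samples from any density.

\textbf{DiskANN graphs.} A point $x\in P\setminus\{y\}$ is a \emph{blocker} of $y$ for $v$ if $\alpha D(x,y)\le D(v,y)$. In slow preprocessing, each node $v$ scans $P\setminus\{v\}$ in some order, and links to $y$ unless it has already linked to a blocker of $y$. The \emph{sorted graph} uses increasing distance from $v$. The \emph{shuffled graph} uses a uniformly random order, drawn independently for each $v$.

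Every choice of orders gives an $\alpha$-reachable graph~\cite{IX}: for $v\ne a$, some out-neighbor of $v$, possibly $a$ itself, lies within $D(v,a)/\alpha$ of $a$. Iterating gives a path from $v$ to $a$ whose nodes after $v$ lie in $B(a,D(v,a)/\alpha)$. We call it a \emph{contracting path}. Out-neighbors at distance in $[\sigma,2\sigma)$ from $v$ are more than $\sigma/\alpha$ apart, so all out-degrees are $O(\log\Delta)$.

\begin{definition}[Isolated set]
A nonempty set $S\subseteq P\setminus\{v\}$ is \emph{isolated} for $v$ if, for each $y\in S$, the blockers of $y$ for $v$ are exactly the other points of $S$.
\end{definition}

A node has exactly one out-neighbor in each isolated set, namely the first point of that set in its order.

\textbf{Beam search.} The \emph{traversal} begins by discovering a start node $s\in X$, fixed in advance (or another fixed node if $q=s$). Each step \emph{expands} the closest discovered, unexpanded node to $q$, which discovers its out-neighbors. Each discovered node costs one distance computation. A \emph{stopping rule} chooses a prefix of the traversal in any way, and returns the $K$ closest discovered nodes. Its recall is the fraction of $\NN(q)$ discovered.

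CBS with list size $L$ stops when $L$ discovered nodes are closer to $q$ than the next node. ABS stops when $K$ other discovered nodes are closer by a factor of at least $1+\gamma$. With $\gamma=2/\alpha$, ABS returns $\NN(q)$ on every $\alpha$-reachable graph~\cite[Theorem~1.1]{AS}.

Put
\[
\kappa=\frac{3(\alpha+1)}{\alpha-1},\qquad \theta=\frac{\alpha+2}{3\alpha}<1,\qquad Z=P\cap B(q,\kappa r).
\]
The \emph{descent} is the part of the traversal until a node of $Z$ is first discovered.

\begin{lemma}\label{lem:zone}
On every $\alpha$-reachable graph:
\begin{enumerate}
\item Each step of the descent expands the closest discovered node $v$, and discovers a node within $\theta D(v,q)$ of $q$.
\item After the descent, only nodes of $Z$ are expanded until all of $\NN(q)$ is discovered.
\item If CBS with list size $L$ misses a point of $\NN(q)$, it expands at least $L$ nodes of $Z$.
\end{enumerate}
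\end{lemma}
\begin{proof}
Let $a\in\NN(q)$. Each node $u\neq v$ of a contracting path from $v$ to $a$ satisfies
\[
D(u,q)\le r+\frac{D(v,q)+r}{\alpha}\le\theta\max\{D(v,q),\kappa r\}.
\]
This gives (a) by induction. If $v\in Z$ is discovered and $a$ is not, the path lies in $Z$ and its first unexpanded node is discovered. This gives (b). In (c), the search stops with $L$ discovered nodes closer than the next node, and all of them have been expanded. By (a) the descent is over, and by (b) the next node lies in $Z$. Hence these $L$ nodes lie in $Z$.
\end{proof}

For a finite set $Y$ and $k<|Y|$, let $r_k^Y(y)$ be the distance from $y\in Y$ to its $k$-th nearest other point of $Y$.

\begin{lemma}\label{lem:cone}
For any $c\in\Rbb^d$ and $r_0,\Lambda>0$, at most $((1+12\Lambda)^d+9^d)k$ points $y\in Y$ satisfy both $r_k^Y(y)\ge r_0$ and $D(y,c)\le r_k^Y(y)+\Lambda r_0$.
\end{lemma}
\begin{proof}
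Take $c=0$. Cover $B(0,2\Lambda r_0)$ by $(1+12\Lambda)^d$ balls of radius $r_0/3$. Each has diameter less than $r_0$, so it contains at most $k$ such points. Divide the remaining ones into $9^d$ classes, so that within a class the unit vectors $y/|y|$ differ by at most $1/2$. If $y$ is the longest point of a class and $y'$ is another, then
\[
|y-y'|\le|y|-|y'|+|y'|/2<|y|-\Lambda r_0\le r_k^Y(y).
\]
So each class also has at most $k$ points.
\end{proof}

\section{Limits of stopping rules on the sorted graph}\label{sec:sorted}

The construction for Theorem~\ref{thm:sorted} has a gadget at each of $m$ scales. A query in one gadget can reach its neighbors only through a gate, and all smaller gadgets lie slightly closer to the query than the gate does. Stacking copies of the construction makes each wasted expansion discover many new nodes.

\subsection{The construction}

Identify $\Rbb^2$ with $\mathbb C$ and let $\zeta=e^{\pi\sqrt{-1}/3}$, so that $0,1,\zeta$ form an equilateral triangle. Fix $\eta>0$ small in terms of $\alpha$, and then $\varepsilon>0$ small in terms of $\alpha$ and $\eta$. The \emph{gadget} consists of:
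\begin{itemize}[itemsep=1pt,topsep=2pt]
\item a set $Q$ of $\lceil K/2\rceil$ points within $\varepsilon$ of $1$;
\item a set $A$ of $\max\{1,\lfloor K/2\rfloor\}$ points within $\varepsilon$ of $\zeta+\eta^2$;
\item the gate $t=\zeta-\eta^2$ and, if $K\ge2$, the point $b=(1-\eta)\zeta$.
\end{itemize}
It has $K+2$ points, which we space $\Omega(\varepsilon/K)$ apart. Let $W=A\cup\{t,b\}$, ignoring $b$ here and below if $K=1$. Up to $O(\varepsilon)$, the squared distances are
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
 & b & t & A & 0\\ \hline
\text{from }0 & (1-\eta)^2 & 1-\eta^2+\eta^4 & 1+\eta^2+\eta^4 & \\
\text{from }Q & 1-\eta+\eta^2 & 1+\eta^2+\eta^4 & 1-\eta^2+\eta^4 & 1\\
\text{from }b & & \eta^2-\eta^3+\eta^4 & \eta^2+\eta^3+\eta^4 &
\end{array}
\end{equation}

Gadget $j$ is the gadget multiplied by $(\varepsilon\zeta)^j$, and its parts carry the subscript $j$. A \emph{layer} is the union of gadgets $1,\dots,m$. Within a layer, let $H_j$ be the union of the gadgets $j+1,\dots,m$. It lies within $2\varepsilon^{j+1}$ of the origin. The set $X$ consists of $m$ parallel copies of the layer, with copy $g$ at height $\varepsilon^{-g}$. Copies of the same planar point are \emph{twins}.

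Thus $|X|=(K+2)m^2$, and the spread is $O(K\varepsilon^{-2m-1})$. Since $\Delta\ge cK^2$, we can take $m=\Theta(\log\Delta)$ and assume that $m$ is large. All comparisons used below are strict, so a tiny perturbation makes the distances distinct without affecting them.

\subsection{The traversal}

Fix a query $q\in Q_i$ in layer $g$, with $i<m$, and remove $q$ from the sets that contain it. By~\eqref{eq:table}, the points in order of distance from $q$ are
\begin{equation}\label{eq:order}
Q_i,\quad b_i,\quad A_i,\quad H_i,\quad t_i,\quad\text{all other points}.
\end{equation}
The first three groups have $K$ points in total, so $A_i\subseteq\NN(q)$. We need three facts about the sorted graph.

\emph{Edges between layers.} Consecutive heights have ratio $1/\varepsilon$. Hence, for any node, each higher layer is isolated, and so is the union of the lower layers. If the node is not a twin of $q$, its out-neighbors in other layers are exactly its twins in all higher layers and its twin in the next lower layer.

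\emph{Edges to smaller gadgets.} Let $v$ lie in gadget $j\le i$ of layer $g$, and divide coordinates by $(\varepsilon\zeta)^j$. Then $H_j$ has diameter $O(\varepsilon)$, its distance from $v$ is $1\pm O(\eta)$, and its distance from every point outside it is at least $1-O(\eta)$. So $H_j$ is isolated for $v$.

Suppose that $j<i$. A point $\varepsilon z\in H_j$ has squared distance $|v|^2-2\varepsilon\langle v,z\rangle+O(\varepsilon^2)$ from $v$. Up to $O(\eta)$, we have $z=\zeta,0,\zeta^2$ on $Q_{j+1},H_{j+1},W_{j+1}$ respectively. The inner products are therefore close to $\frac12,0,-\frac12$ if $v\in Q_j$, and to $1,0,\frac12$ if $v\in W_j$. So the edge from $v$ into $H_j$ ends in $Q_{j+1}$ if that set is nonempty. If it is empty and $v\in Q_j$, the edge ends in $H_{j+1}$.

\emph{Edges into $A_i$.} For $v\in Q_i\cup H_i$ the set $W_i$ is isolated, again because the triangle is equilateral. By~\eqref{eq:table}, its closest point to $v$ is $b_i$ or $t_i$. Here we use that $b_i$ exists whenever $Q_i$ has a point other than $q$. For $v=b_i$ the set $A_i\cup\{t_i\}$ is isolated, since in gadget units it has diameter $O(\eta^2)$ and distance about $\eta$ from $b_i$. Its closest point is $t_i$. Hence no node of $Y=Q_i\cup\{b_i\}\cup H_i$ has an edge into $A_i$.

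\begin{lemma}\label{lem:trap}
Suppose that $s$ does not lie in gadget $i-1$ or $i$ of any layer. Then the traversal expands all of $H_i$ before it discovers a point of $A_i$. CBS with list size at most $|H_i|$ discovers no point of $A_i$.
\end{lemma}
\begin{proof}
The traversal moves along twins of $s$ until it reaches the twin in layer $g$, which is the first node discovered in that layer. Suppose that this twin lies in a gadget $j\le i-2$. The traversal then expands one node in each of $Q_{j+1},\dots,Q_{i-1}$, and discovers a single node of $H_{i-1}$. That node lies in $Q_i$ or in $H_i$, and in the first case its expansion discovers a node of $H_i$. If instead $j>i$, the twin itself lies in $H_i$. In all cases a node of $H_i$ is discovered while $A_i$ is undiscovered.

Contracting paths between points of $H_i$ stay in $H_i$. So, until all of $H_i$ is expanded, some node of $H_i$ is discovered and unexpanded. By~\eqref{eq:order} and induction, every node expanded in this period lies in $Y$, and $A_i$ remains undiscovered. When the next node first lies outside $Y$, all of $H_i$ is discovered and closer to $q$. CBS stops at that point at the latest.
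\end{proof}

\subsection{Assembling the bound}

\begin{proof}[Proof of Theorem~\ref{thm:sorted}]
(a) Call $q$ \emph{trapped} if it lies in $Q_i$ of layer $g$, where $i,g\le0.95m$ and $s$ satisfies the hypothesis of Lemma~\ref{lem:trap}. For large $m$, at least $0.88m^2$ pairs $(i,g)$ qualify. For every $K\ge1$,
\[
\frac{|Q|\,|A|}{K(K+2)}\ge\frac18 .
\]
If no trapped query discovered a point of its set $A_i$, the miss rate would thus be at least $0.11$. So a rule with miss rate at most $0.1$ must, with probability at least $0.01$, receive a trapped query and discover such a point.

In that event it expands all $(K+2)(m-i)=\Omega(Km)$ nodes of $H_i$. It also discovers their twins in the higher layers, which are $(K+2)(m-i)(m-g)=\Omega(Km^2)$ distinct nodes. If it uses a list size, that size exceeds $|H_i|$.

(b) Take one layer and add $L$ evenly spaced points within $\varepsilon^{m+1}$ of the origin, regarded as part of every $H_j$. The spread is $O(L\varepsilon^{-m-1})$, so again we can take $m=\Theta(\log\Delta)$. Now $|H_i|\ge L$, and Lemma~\ref{lem:trap} applies to at least $m-3$ values of $i$. The miss rate is at least
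\[
\frac{(m-3)(K+2)}{8\,(m(K+2)+L)}=\Omega\bigl(\min\{1,Km/L\}\bigr).\qedhere
\]
\end{proof}

\subsection{Tightness}

The matching upper bounds need only a packing argument. Let $M(q)=|P\cap B(q,3\kappa r)|$.

\begin{proposition}\label{prop:any}
We have $\E M(q)=O(K\log\Delta)$. For any pruning orders, CBS has miss rate $O(K\log\Delta/L)$, and some allocation with mean list size $O(K\log\Delta)$ is exact. ABS with $\gamma=2/\alpha$ is exact and makes $O(K\log\Delta)$ expansions and $O(K\log^2\Delta)$ distance computations on average.
\end{proposition}
\begin{proof}
Fix $v\in X$ and $\sigma>0$. A query $q$ with $\sigma\le D(q,v)<2\sigma$ that counts $v$ in $M(q)$ has $r(q)\ge\sigma/(3\kappa)$. By Lemma~\ref{lem:cone} there are $O(K)$ such queries. Summing over $v$ and $O(\log\Delta)$ values of $\sigma$ proves the first claim.

By Lemma~\ref{lem:zone}(c), CBS is exact if $L>M(q)$. This gives the allocation, and Markov's inequality gives the miss rate. The descent has $O(\log\Delta)$ steps. After it, ABS expands only nodes of $Z$: by Lemma~\ref{lem:zone}(b) until $\NN(q)$ is discovered, and afterwards because $1+\gamma\le\kappa$. The degree bound gives the last claim.
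\end{proof}

\section{Recall guarantees on the shuffled graph}\label{sec:shuffled}

We assign each query a hardness that controls its miss probability. We then show that hard queries are rare in every dataset, with no loss in the number of scales.

\subsection{The hardness of a query}

For distinct $v,a\in P$, let $\mu(v,a)=|P\cap B(a,D(v,a)/\alpha)|$. This counts $a$ and its blockers for $v$. A point that precedes all its blockers receives an edge, so
\begin{equation}\label{eq:link1}
\Pr[v\text{ links to }a]\ge1/\mu(v,a).
\end{equation}
If $v,y\in B(q,R)$, all blockers of $y$ for $v$ lie in $B(q,3R)$. Considering the first point of that ball in the order of $v$ gives, for $S\subseteq P\cap B(q,R)\setminus\{v\}$,
\begin{equation}\label{eq:link2}
\Pr[v\text{ links to a point of }S]\ge\frac{|S|}{|P\cap B(q,3R)|-1}.
\end{equation}
The traversal depends on the order of a node only once it expands that node. Both bounds therefore hold for the next node to be expanded, conditionally on the traversal so far.

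\begin{definition}[Hardness]
The \emph{hardness} $h(q)$ is the largest integer $x\ge1$ such that, for some $a\in\NN(q)$, at least $x$ nodes $v\in Z\setminus\{a\}$ have $\mu(v,a)\ge x$. If there is no such integer, $h(q)=1$.
\end{definition}

The hardness does not depend on the shuffles. For each $a\in\NN(q)$, at most $h(q)$ nodes of $Z\setminus\{a\}$ have $\mu(v,a)>h(q)$. Each of the others links to $a$ with probability at least $1/h(q)$. Hence, for every fixed $q$ and $T$,
\begin{equation}\label{eq:perquery}
\Pr[\,T\text{ nodes of }Z\text{ are expanded without discovering }a\,]\le e^{1-T/h(q)}.
\end{equation}

\subsection{Hard queries are rare}

A hard query needs two large groups of points at different distances from one of its neighbors. One group supplies the blockers, and the other supplies the nodes whose links they block. A single group can be reused at every scale, as in Section~\ref{sec:sorted}. The next lemma shows that a pair of groups cannot.

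Put $\beta=\sqrt\alpha$ and $\lambda=6(\beta+1)/(\beta-1)$. A ball $B(c,\sigma)$ is \emph{$x$-split} if, for some $\rho>0$, it contains at least $x$ \emph{inner} points of $X$ within distance $\rho$ of $c$, and at least $x$ \emph{outer} points of $X$ at distance at least $\beta\rho$ from $c$. A ball $B(c,\sigma)$ \emph{represents} $B(c',\sigma')$ if $\sigma\le\sigma'$ and $D(c,c')\le\lambda\sigma$.

\begin{lemma}\label{lem:split}
Every finite family of $x$-split balls has a subfamily of at most $|X|/x$ balls such that each ball of the family is represented by one of them.
\end{lemma}
\begin{proof}
Process the balls by increasing radius, and select a ball unless an already selected ball represents it. The selected balls $B(c_1,\sigma_1),B(c_2,\sigma_2),\dots$ satisfy $D(c_i,c_j)>\lambda\sigma_i$ for $i<j$.

Start with the partition of $X$ into singletons. At step $j$, merge all parts that meet $B(c_j,\sigma_j)$. We claim that the merged part lies in $B(c_j,2\sigma_j)$. By induction, each existing part with more than one point lies in some $B(c_i,2\sigma_i)$ with $i<j$. The distances from $c_j$ to its points then differ by a factor less than
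\[
\frac{\lambda+2}{\lambda-2}\le\min\{2,\beta\}.
\]
The bound $2$ proves the claim. The bound $\beta$ shows that no existing part contains both an inner and an outer point of $B(c_j,\sigma_j)$.

Let $\Phi=\sum_S\min\{|S|,x\}$, summed over the parts. Before step $j$, the parts containing inner points contribute at least $x$ to $\Phi$, and the parts containing outer points contribute at least another $x$. The merged part contributes $x$. So each step lowers $\Phi$ by at least $x$, and initially $\Phi=|X|$.
\end{proof}

\begin{lemma}\label{lem:tail}
There is a constant $c_0\ge1$ such that $\Pr[h(q)\ge x]\le c_0K/x$ for all $x>0$.
\end{lemma}
\begin{proof}
It suffices to treat integers $x\ge2$. If $h(q)\ge x$, take $a\in\NN(q)$ and $x$ nodes $v\in Z\setminus\{a\}$ with $\mu(v,a)\ge x$. Let $\rho$ be the least of their values $D(v,a)/\alpha$. Then $B(a,\rho)$ contains at least $x$ points, and these $x$ nodes lie at distance between $\alpha\rho$ and $(\kappa+1)r(q)$ from $a$. So $B(a,(\kappa+1)r(q))$ is $x$-split.

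Apply Lemma~\ref{lem:split} to these balls, one for each such query. If $B(c,\sigma)$ represents the ball of $q$, then
\[
r(q)\ge\frac{\sigma}{\kappa+1}\qquad\text{and}\qquad D(q,c)\le r(q)+\lambda\sigma.
\]
By Lemma~\ref{lem:cone}, each of the at most $|X|/x$ representatives accounts for $O(K)$ queries.
\end{proof}

\subsection{The length of the descent}

\begin{lemma}\label{lem:descent}
For every query and start node, and every $0<\delta\le1/2$, the descent on the shuffled graph has $O(\log(n/\delta))$ steps with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Fix an integer $\ell$ with $\theta^\ell\le1/3$. When the descent is about to expand $v$, let $N=|P\cap B(q,3D(v,q))|\ge2$. Once it has ended, let $N=0$. This quantity never increases.

Let $S$ be the $\lfloor N/2\rfloor$ points closest to $q$. Either $v\in S$, or by~\eqref{eq:link2} it links to $S$ with probability at least $1/2$. So the next node $v'$ lies in $S$ with probability at least $1/2$. If the descent is still running $\ell$ steps later, its node $v''$ has $3D(v'',q)\le D(v',q)$, and when $v'\in S$ this means that $N$ has halved. After $k(\ell+1)$ steps we therefore have $\E N\le n(3/4)^k$, and Markov's inequality finishes the proof.
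\end{proof}

\subsection{Assembling the bound}

\begin{proof}[Proof of Theorem~\ref{thm:shuffled}(a)--(c)]
By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:avg}
\E\,e^{1-T/h(q)}=e\int_0^\infty e^{-u}\Pr[h(q)\ge T/u]\,du\le\frac{e\,c_0K}{T}.
\end{equation}
Part (a) follows from Lemma~\ref{lem:zone}(c), \eqref{eq:perquery} and~\eqref{eq:avg} with $T=L$.

For (b), let $x_0=2c_0K/\delta$. Give list size $K$ to the queries with $h(q)>x_0$, which have probability at most $\delta/2$. Give every other query the list size $K+\lceil h(q)(1+\ln(2/\delta))\rceil$. By~\eqref{eq:perquery}, it misses each neighbor with probability at most $\delta/2$. The mean list size is $O(K\log^2(1/\delta))$ because
\[
\E\bigl[h(q)\mathbf 1_{h(q)\le x_0}\bigr]\le\sum_{1\le x\le x_0}\min\{1,c_0K/x\}=O(K\log(1/\delta)).
\]

For (c), allow $O(\log(n/\delta))$ expansions for the descent, which suffices with probability at least $1-\delta/2$. Then allow $T=\lceil2ec_0K/\delta\rceil$ more, and apply Lemma~\ref{lem:zone}(b), \eqref{eq:perquery} and~\eqref{eq:avg}.
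\end{proof}

\subsection{Tightness}\label{sec:tight2}

We prove the last sentence of Theorem~\ref{thm:shuffled}. With $\zeta,\eta,\varepsilon$ as in Section~\ref{sec:sorted}, form a gadget from four clusters of radius $\varepsilon$:
\[
\begin{array}{c|cccc}
\text{cluster} & Q & A & F & V\\ \hline
\text{center} & 1 & \eta & \eta-2\eta^2 & 1+(1-\eta+\eta^2)\zeta^2\\
\text{size} & \lceil K/2\rceil & K & K & L
\end{array}
\]
The center of $V$ is $\zeta+O(\eta)$. Let $X$ be the union of the copies scaled by $\varepsilon^j$, for $j=1,\dots,8K$, and let $H_j$ be the union of the copies after $j$. Comparing distances as before, the following sets are isolated:
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item $A_j\cup F_j\cup H_j$, for nodes of $Q_j\cup V_j$;
\item $H_j$, for nodes of $A_j\cup F_j$;
\item each of $A_j\cup F_j$ and $V_j$, for nodes of $H_j$.
\end{itemize}
Start in copy $1$, and let $q\in Q_i$ with $2\le i\le4K$. These queries form an $\Omega(K/L)$ fraction of $X$. The closest points to $q$ are, in order, $Q_i,A_i,V_i,F_i,H_i$. In particular, at least half of $\NN(q)$ lies in $A_i$.

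A node of an earlier copy has at most one out-neighbor in $H_{i-1}$, and this neighbor is uniform if it exists. So the first node $u$ discovered in $H_{i-1}$ is uniform, and it is expanded next. With probability at least $1/2$ it lies in $H_i$. In that case it links to $V_i$, and with probability $1/2$ it does not link to $A_i$. Independently, each of the at most $2L$ nodes of $Q_i\cup V_i$ links to $A_i$ with probability at most $K/|H_i|\le1/(4L)$, so with probability at least $1/2$ none does.

When these three events occur, the traversal expands only nodes of $Q_i\cup V_i$ after $u$, until all of $V_i$ is expanded. CBS stops before it expands any node outside this set. It thus misses all of $A_i$ with probability at least $1/8$, and its miss rate is $\Omega(K/L)$. \qed

\section{Recall of the pilot search}\label{sec:pilot}

CBS with list size $K$ expands every point of $\NN(q)$ that it discovers, because fewer than $K$ points are closer. It therefore finds $a\in\NN(q)$ if it discovers any point that has a path to $a$ inside $\NN(q)$. To prove Theorem~\ref{thm:pilot}, we show that most neighbors have many such points.

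Let $g=\lceil2\log\log\Delta\rceil$. We may assume that $2^g\le\sqrt K/8$, since otherwise $\log K=O(\log\log\Delta)$ and the theorem is trivial.

\subsection{Large sets of neighbors contain many likely edges}

Let $\iota_x(q)$ be the largest size of a set $I\subseteq\NN(q)$ with $\mu(v,a)>x$ for all distinct $v,a\in I$.

\begin{lemma}\label{lem:indep}
For integers $1\le x\le K$, we have $\E\,\iota_x(q)=O(K/x)$.
\end{lemma}
\begin{proof}
Fix a largest such set $I$ for each query, and suppose that $|I|\ge2$. For $a\in I$ put $\ell_a=r_1^I(a)$, and call $B(a,\ell_a/\alpha)$ the \emph{core} of $a$. Each core contains more than $x$ points.

If the core of $b\in I\setminus\{a\}$ meets $B(a,\ell_a/\beta)$, then $\ell_a\le D(a,b)\le\ell_b+\ell_a/\beta$, and so $\ell_b\ge(1-1/\beta)\ell_a$. By Lemma~\ref{lem:cone} with $Y=I$ and $k=1$, there are fewer than $J$ such points $b$, for an integer constant $J$.

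Suppose that $|I|>J$, and put $\sigma_a=r_J^I(a)$. One of the $J$ nearest points $b$ to $a$ in $I$ has its core disjoint from $B(a,\ell_a/\beta)$. This core lies in $B(a,2\sigma_a)$, because $\ell_b\le D(a,b)\le\sigma_a$. Hence $B(a,2\sigma_a)$ is $x$-split, with $\rho=\ell_a/\alpha$.

Apply Lemma~\ref{lem:split} to these balls, over all pairs $(q,a)$. If $B(c,\sigma)$ represents the ball of $(q,a)$, then $\sigma\le2\sigma_a\le4r(q)$ and $D(a,c)\le\lambda\sigma$. Lemma~\ref{lem:cone} with $Y=X$ and $k=K$ leaves $O(K)$ choices for $q$. With $Y=I$ and $k=J$, it then leaves $O(1)$ choices for $a$. Therefore $\sum_q\iota_x(q)\le J|X|+O(K|X|/x)$.
\end{proof}

Define the weight $w(v,a)=1/\max\{\mu(v,a),\sqrt K\}$ for $v\neq a$, and write $w(U,a)=\sum_{v\in U\setminus\{a\}}w(v,a)$.

\begin{lemma}\label{lem:weight}
There are numbers $\nu(q)>0$, with $\E\,\nu(q)=O(K/\log K)$, such that every nonempty $U\subseteq\NN(q)$ contains a point $a$ with $w(U,a)\ge|U|/\nu(q)-1$.
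\end{lemma}
\begin{proof}
Let $x$ range over the $p=\Omega(\log K)$ powers of two in $[\sqrt K,K]$. Then $w(v,a)\ge\sum_{x\ge\mu(v,a)}1/(2x)$. Join $v,a\in U$ if $\mu(v,a)\le x$ or $\mu(a,v)\le x$. This graph has independence number at most $\iota_x$, so by Tur\'an's theorem it has at least $|U|(|U|/\iota_x-1)/2$ edges. Thus
\[
\frac1{|U|}\sum_{a\in U}w(U,a)\ge\sum_x\frac{|U|/\iota_x-1}{4x}\ge\frac{|U|}{\nu}-1,
\qquad\text{where}\quad\frac1\nu=\sum_x\frac1{4x\iota_x}.
\]
By Cauchy--Schwarz, $\nu\le4p^{-2}\sum_xx\iota_x$. Lemma~\ref{lem:indep} gives $\E\nu=O(K/p)$.
\end{proof}

\subsection{Growing paths backwards}

Fix $q$, divide $\NN(q)$ into two sets of size at most $\lceil K/2\rceil$, and let $U_0$ be either of them. For $i=1,\dots,g$ define
\[
U_i=\{a\in U_{i-1}:w(U_{i-1},a)\ge\tau_i\},\qquad \tau_1=\dots=\tau_{g-1}=9,\quad\tau_g=8g+1.
\]
These sets do not depend on the shuffles. Lemma~\ref{lem:weight}, applied to $U_{i-1}\setminus U_i$, shows that this difference has at most $(\tau_i+1)\nu(q)$ points. Hence
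\begin{equation}\label{eq:lost}
|U_0\setminus U_g|\le18g\,\nu(q).
\end{equation}

\begin{lemma}\label{lem:grow}
Let $a\in U_g$. With probability at least $1-3e^{-g/2}$, at least $2^g$ points of $U_0$ have a path to $a$ inside $U_0$.
\end{lemma}
\begin{proof}
Generate the order of each node $v$ by sorting independent exponential variables $\xi_{v,y}$ of mean $1$. Say that $v$ \emph{selects} $y$ if $\xi_{v,y}\le w(v,y)$ and $y$ precedes all its blockers. Then $v$ links to $y$. This event has probability
\[
\int_0^{w(v,y)}e^{-\mu(v,y)t}\,dt\ge(1-1/e)\,w(v,y).
\]
For $y'\ne y$, the probability that $v$ selects both $y$ and $y'$ is at most $w(v,y)/\sqrt K$. So if $S\subseteq S'$, $v\notin S'$ and $|S'|\le\sqrt K/8$, then
\begin{equation}\label{eq:select}
\Pr[v\text{ selects a point of }S\text{ and no other point of }S']\ge\tfrac12\sum_{y\in S}w(v,y).
\end{equation}

Let $S_0=\{a\}$ and write $S_{\le j}=S_0\cup\dots\cup S_j$. While $j<g$ and $|S_{\le j}|<2^g$, let $S_{j+1}$ be the set of nodes in $U_{g-j-1}\setminus S_{\le j}$ that select a point of $S_j$.

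Condition on $S_0,\dots,S_j$. The variables of different nodes outside $S_{\le j}$ remain independent, and each such node is conditioned only on selecting no point of some subset of $S_{\le j}\setminus S_j$. The event in~\eqref{eq:select}, with $S=S_j$ and $S'=S_{\le j}$, implies that condition. So $|S_{j+1}|$ is a sum of independent indicators with mean at least
\[
\tfrac12\sum_{y\in S_j}\Bigl(w(U_{g-j-1},y)-\frac{|S_{\le j}|}{\sqrt K}\Bigr)\ge\tfrac12(\tau_{g-j}-1)\,|S_j|.
\]
By the Chernoff bound, such a sum with mean at least $z$ is below $z/2$ with probability at most $e^{-z/8}$. Thus $|S_1|\ge2g$ except with probability $e^{-g/2}$. For $j\ge1$, we have $|S_{j+1}|\ge2|S_j|$ except with probability $e^{-|S_j|/2}$. The total failure probability is at most $e^{-g/2}+\sum_{j\ge1}e^{-2^{j-1}g}\le3e^{-g/2}$. Without a failure, the process collects $2^g$ points within $g$ rounds.
\end{proof}

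\subsection{Assembling the bound}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
Let $a\in U_g$. Condition on the orders of the nodes of $U_0$, and suppose that the set $S$ of points with a path to $a$ inside $U_0$ has size at least $2^g$. If the pilot misses $a$, it discovers no point of $S$. By Lemma~\ref{lem:zone}(c), it nevertheless expands at least $\lfloor K/2\rfloor$ nodes of $Z\setminus U_0$. By~\eqref{eq:link2}, each of them links to $S$ with conditional probability at least $2^g/M(q)$. So $a$ is missed with probability at most
\[
\exp\Bigl(-\frac{\lfloor K/2\rfloor2^g}{M(q)}\Bigr)\le\frac{M(q)}{\lfloor K/2\rfloor2^g}.
\]
Combine this with~\eqref{eq:lost} for both choices of $U_0$, and with Lemma~\ref{lem:grow}. By Lemma~\ref{lem:weight} and Proposition~\ref{prop:any}, the miss rate is at most
\[
\frac{36g\,\E\nu(q)}{K}+3e^{-g/2}+\frac{\E M(q)}{\lfloor K/2\rfloor2^g}
=O\Bigl(\frac{g}{\log K}+\frac1{\log\Delta}\Bigr).
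\]
Since $\log K=O(\log\Delta)$, this is $O(\log\log\Delta/\log K)$.
\end{proof}

Some restriction on the spread is necessary. For $L=K$, the example of Section~\ref{sec:tight2} has $\log\Delta=O(K)$ and constant miss rate.

\section{Conclusion}\label{sec:conclusion}

For slow preprocessing, fixed dimension and held-out queries, the pruning order with the better approximation guarantee has the worse guarantee on mean recall. On the sorted graph, even an allocation that knows the answers cannot improve the worst-case mean cost of ABS by more than a constant factor. On the shuffled graph, one list size for all queries removes the dependence on the spread.

The two kinds of guarantee can be had together. Our upper bounds use only $\alpha$-reachability, the degree bound, independence between nodes and the presence of the shuffled edges. They therefore hold for the union of the sorted and the shuffled graph. This union is sorted $\alpha$-reachable, so it also keeps the Euclidean ratio of~\cite[Theorem~1.2]{AS}.

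\paragraph{Limitations.}
Our constants are exponential in $d$, so the results are asymptotic, and Theorem~\ref{thm:pilot} needs very large $K$. We compare worst cases, and do not claim that shuffling helps on every dataset. In particular, there is no conflict with the experiments in~\cite{AS}, which use high-dimensional data and degree-capped graphs built by fast preprocessing. The lower bounds concern stopping rules for the best-first traversal, with one expansion per step. The recall guarantees do not cover out-of-distribution queries.

\paragraph{Future work.}
The hardness $h(q)$ determines the allocation of Theorem~\ref{thm:shuffled}(b), and it would be useful to estimate it during the search. The exact rate in Theorem~\ref{thm:pilot} is open. It also remains to be seen whether a few shuffled edges per node improve the recall of degree-capped graphs.

\end{document}
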